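\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Dl}{\Delta_{\rm lab}}
\newcommand{\Dc}{\Delta_{\rm con}}
\newcommand{\ec}{\tilde\varepsilon_c}
\newcommand{\et}{\tilde\varepsilon_t}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Risk Transfer for Importance Sampling-based Shift Correction in Partial Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial domain adaptation (PDA) uses a labeled source domain to classify an unlabeled target domain that contains only some of the source classes. The importance sampling-based shift correction (IS$^2$C) method of Guo et al.\ trains on combinations $\theta X_1+(1-\theta)X_2$ of source samples from the same class. Its generalization bound has an additive mixing term, which grows with the number of classes and remains when the sampling risk is zero. We remove this term under the same assumptions and determine what replaces it. For a fixed mix-ratio in $\R^d$, sampling risk $\varepsilon$ implies target risk $O(\varepsilon^{1/(d+2)})$, up to the label and conditional shifts. The exponent is optimal for every $d$ and every real $\theta\in(0,1)$, and the worst case lies below this power by a factor $\exp(-(\log 1/\varepsilon)^{\Theta(1)})$. The proof uses the corners theorem and a Behrend-type construction for arbitrary real ratios. We also find the exact dimension-free bound for every law of $\theta$. For the ${\rm Beta}(\alpha,\alpha)$ law used in practice it gives $O(\varepsilon^{1/(1+\alpha)})$, which is optimal whenever $d\ge2\alpha$.
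\end{abstract}

\begin{IEEEkeywords}
Partial domain adaptation, importance sampling, generalization error analysis, mixup, transfer exponent.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{abeled} data are often available only from a domain other than the one where a classifier will be used. Domain adaptation theory asks when a small risk on the first domain implies a small risk on the second~\cite{bendavid}. In partial domain adaptation (PDA), some source classes are absent from the target, and the usual remedy is to give these outlier classes small weights~\cite{pada}.

Guo et al.~\cite{guo} proposed importance sampling-based shift correction (IS$^2$C) as an alternative. It draws a class according to the estimated target proportions, and then mixes two source samples of that class with a ratio $\theta$. The result is a sampling domain $P_c$. Their main theorem compares its risk $\varepsilon_c$ with the target risk $\varepsilon_t$. For an $\ell$-Lipschitz model on $K$ classes,
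\begin{equation}\label{old}
\begin{split}
|\varepsilon_t-\varepsilon_c|\le{}&\|P_c(Y)-P_t(Y)\|_1\Delta_{\rm BE}+(K-1)\Delta_{\rm CE}\\
&+2\ell(K-1)\sqrt{\theta(1-\theta)}\,C_s .
\end{split}
\end{equation}
Here $\Delta_{\rm BE}$ is the largest class-wise error on $P_c$, $\Delta_{\rm CE}$ measures conditional shift, and $C_s$ bounds the first moments of the source classes.

The algorithm is designed to reduce $\varepsilon_c$ and the two shift terms. The last term of \eqref{old} is unaffected by this. Thus, even when both shifts are fully corrected, \eqref{old} does not show that $\varepsilon_c\to0$ forces $\varepsilon_t\to0$. We prove that it does, and we find the optimal rate.

The contributions of this paper are the following.
\begin{enumerate}
\item Under the assumptions of \eqref{old}, we prove a bound with no additive mixing term and no dependence on $K$. It has order $\varepsilon_c^{1/(d+2)}$ in input dimension $d$ (Theorem~\ref{fixed}).
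\item We show that this exponent is optimal for every $\theta\in(0,1)$, and we determine the form of the lower-order factor (Theorem~\ref{sharp}). For this purpose we construct nearly full-size sets with no approximate solution of $\theta x+(1-\theta)y=z$, for every real $\theta\in(0,1)$ (Theorem~\ref{behrend}).
\item We give the exact dimension-free bound for any law of $\theta$, which also sharpens each term of \eqref{old} (Theorem~\ref{free}). For the ${\rm Beta}(0.2,0.2)$ law used in~\cite{guo}, it gives the optimal rate $\varepsilon_c^{5/6}$ in every dimension (Proposition~\ref{beta}).
\end{enumerate}

Section~\ref{related} reviews earlier work. Section~\ref{theory} states the bounds, Section~\ref{worst} constructs the worst cases, and Section~\ref{concl} concludes. The remaining proofs are in the appendices.

\section{Related Work}\label{related}

Tachet des Combes et al.~\cite{tachet} split the source--target error gap into a label term and a conditional term. Guo et al.~\cite{guo} adapted this decomposition to PDA and added the mixing term. Ren et al.~\cite{ren} later gave a source--target decomposition for both open-set and partial adaptation. Other bounds use class-wise optimal transport~\cite{rakoto} or partial optimal transport~\cite{naram}. These other works do not treat the mixed domain $P_c$, and \eqref{old} is the best bound for it that we know. Our two shift terms are routine refinements of those in~\cite{tachet,guo}. The new part is the passage from mixed to unmixed data.

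The mixing step is a within-class form of mixup~\cite{mixup}, whose regularizing effect is analyzed by Carratino et al.~\cite{carratino}. Chidambaram et al.~\cite{chid} showed that mixup can fail to minimize the original risk, and related this to collinear points from different classes. Xia and Klusowski~\cite{xia} study the cost of transfer from synthetic minority-class samples. Inequalities that bound one risk by a power of another are in the spirit of the transfer exponents of Hanneke and Kpotufe~\cite{hanneke}.

Our optimality proof draws on additive combinatorics. Behrend~\cite{behrend} used spheres to build large sets without three-term progressions, and his method covers rational $\theta$. Shmerkin~\cite{shmerkin} and Liang and Pramanik~\cite{liang} repeat such sets across scales. The latter also treat ratios close to rationals and badly approximable ratios, and leave a general irrational ratio open in their Fourier-dimension problem. Keleti~\cite{keleti} avoids exact solutions for any prescribed real ratio, and Fraser~\cite{fraser} treats configurations with algebraic coefficients. We need a uniform margin of avoidance, at every scale and for every real ratio. We obtain it from Behrend's spheres and from polynomial digit sets of the kind used by Konyagin and \L aba~\cite{konyagin}. For the opposite direction we combine the corners theorem of Jaber et al.~\cite{jaber} with the averaging argument of Varnavides~\cite{varnavides}.

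\section{IS$^2$C: Theoretical Analysis}\label{theory}

There are $K\ge2$ classes, and inputs lie in Euclidean space $\R^d$. A model $F=h\circ g$ maps $\R^d$ to probability vectors. Its loss on class $j$ is $f_j=1-F_j$, and its risk on a domain is $\E f_Y(X)$, as in~\cite{guo}. We call $F$ \emph{$\ell$-Lipschitz}, with $\ell>0$, if each $F_j$ is $\ell$-Lipschitz. This holds if $F$ is $\ell$-Lipschitz for any $p$-norm on its outputs. Write $\mu_j=P_s(X|Y=j)$ and $q_j=p_t(Y=j)$.

\subsection{Sampling-based Framework}

\begin{definition}[Sampling Domain~\cite{guo}]
The domain $P_c$ has an arbitrary label distribution. Given $Y=j$, its input is $\theta X_1+(1-\theta)X_2$, where $X_1,X_2\sim\mu_j$ are independent. The mix-ratio $\theta\in[0,1]$ is fixed, or is drawn independently from a given law. We put $\tau=\min\{\theta,1-\theta\}$.
\end{definition}

For a probability measure $\mu$ and a function $f:\R^d\to[0,1]$, let
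\[
s(f,\mu)=\E f(X_1),\quad c(f,\mu)=\E f(\theta X_1+(1-\theta)X_2),
\]
with $X_1,X_2\sim\mu$ independent. The class-wise source and sampling risks are $s_j=s(f_j,\mu_j)$ and $c_j=c(f_j,\mu_j)$. For $q_j>0$, let $t_j$ be the class-wise target risk.

\begin{definition}[Shift Terms and Corrected Risks]
Let
\begin{align*}
\Dl&=\tfrac12\|P_c(Y)-P_t(Y)\|_1\max_jc_j,\\
\Dc&=\textstyle\sum_{j:q_j>0}q_j|t_j-s_j|.
\end{align*}
The corrected risks are $\ec=\varepsilon_c+\Dl$ and $\et=\varepsilon_t-\Dc$.
\end{definition}

Both shift terms vanish for an IS$^2$C learning model in the sense of~\cite{guo}. Such a model has $P_c(Y)=P_t(Y)$ and aligned class-conditional features. We measure the spread of the source classes by
\[
C_s=\max_j\E_{\mu_j}\|X\|,\qquad D_s=\sum_jq_j\E_{\mu_j}\|X_1-X_2\|.
\]
We assume $C_s<\infty$, and note that $D_s\le2C_s$. An \emph{instance} consists of the three domains and an $\ell$-Lipschitz model. It is \emph{shift-free} if $\Dl=\Dc=0$.

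\subsection{Generalization Error Analysis}

We first determine what can be said without reference to the dimension. Put
\[
\Psi_L(s)=\E\,(s-\tau L)_+ .
\]

\begin{theorem}\label{free}
For every law of $\theta$, every instance satisfies
\begin{align}
\Psi_{\ell D_s}(\et)&\le\ec,\label{psi}\\
|\varepsilon_t-\varepsilon_c|&\le\Dl+\Dc+\ell D_s\,\E\tau.\label{two}
\end{align}
The function $\Psi$ is optimal. For every $K\ge2$, $L>0$ and $s\in(0,1]$, there are shift-free instances of growing dimension with $\ell D_s=L$, $\varepsilon_t=s$ and $\varepsilon_c\to\Psi_L(s)$.
\end{theorem}

Inequality \eqref{two} implies \eqref{old} term by term. The first term is half of the label term in \eqref{old}, because $\Delta_{\rm BE}=\max_jc_j$. For the second, recall that
\[
\Delta_{\rm CE}=\sum_jq_j\max_{i\ne j}\big|p_s(\hat Y=i|j)-p_t(\hat Y=i|j)\big|,
\]
so $\Dc\le(K-1)\Delta_{\rm CE}$. For fixed $\theta$, the third term is at most $2\ell\tau C_s$, and $\tau\le\sqrt{\theta(1-\theta)}$.

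Theorem~\ref{free} also shows when the additive term can be removed uniformly in $d$. This requires $\Psi_L(s)>0$ for all $s>0$, which holds exactly when $0$ is in the support of $\tau$. The algorithm of~\cite{guo} draws $\theta$ from a Beta law, which has this property.

\begin{prop}\label{beta}
If $\theta\sim{\rm Beta}(\alpha,\alpha)$ with $\alpha>0$, then
\begin{equation}\label{betabound}
\varepsilon_t\le\Dc+\ec+\big[(1+\alpha)(\ell D_s)^\alpha\,\ec\big]^{1/(1+\alpha)}.
\end{equation}
The exponent is optimal in every fixed dimension $d\ge2\alpha$. For each $s\in(0,1]$ there is a shift-free instance with $\ell=1$, inputs in $[0,1]^d$, $\varepsilon_t=s$ and $\varepsilon_c\le C_{\alpha,d}\,s^{1+\alpha}$.
\end{prop}

For $\alpha=0.2$, the last term of \eqref{betabound} is at most $1.17(\ell D_s)^{1/6}\ec^{5/6}$. As an example, take a shift-free instance with $\ell D_s=100$ and $\varepsilon_c=0.01$. Then \eqref{betabound} gives $\varepsilon_t<0.065$, whereas the mixing term of \eqref{old}, averaged over $\theta$, exceeds $19(K-1)$.

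For a fixed $\theta\in(0,1)$, which is the setting of \eqref{old}, Theorem~\ref{free} shows that every dimension-free bound must keep an additive term. Our main results show that this term disappears in each finite dimension, and they give the rate.

\begin{theorem}\label{fixed}
For every fixed $\theta\in[0,1]$, every instance in $\R^d$ satisfies
\[
\varepsilon_t\le\Dc+\Big[32\,(1+32\tau\ell C_s)^d\,(\varepsilon_c+\Dl)\Big]^{\frac1{d+2}}.
\]
\end{theorem}

The reason is that $X_1$ and $X_2$ are sometimes close to each other, and then their mixture inherits their loss. One might expect pairs of distant points to give a better exponent. The next theorem shows that they improve only a lower-order factor.

Fix $\theta$, $d$ and $K$. Let $\Phi(s,\Lambda)$ be the infimum of $\ec$ over all instances in $\R^d$ with $\et\ge s$ and $\ell C_s\le\Lambda$. Thus $\Phi$ describes the best possible bound in terms of these quantities.

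\begin{theorem}\label{sharp}
For every $\theta\in(0,1)$ and $d\ge1$ there are $a_1,a_2,\rho_0>0$ with the following property. If $K\ge2$, $s\in(0,1]$ and $\rho=\Lambda/s\ge\rho_0$, then
\begin{equation}\label{main}
e^{a_1(\log\rho)^{1/600}}\le\frac{\Phi(s,\Lambda)}{s^{d+2}\Lambda^{-d}}\le e^{a_2(\log\rho)^{6/7}}.
\end{equation}
The right inequality is witnessed by shift-free instances. If $\theta$ is algebraic, $6/7$ can be replaced by $1/2$.
\end{theorem}

Hence the powers of both $\ec$ and $\ell C_s$ in Theorem~\ref{fixed} are optimal. For fixed $\Lambda$, the largest target risk compatible with sampling risk $\varepsilon\to0$ is
\[
\varepsilon^{1/(d+2)}\exp\big(-(\log1/\varepsilon)^{\Theta(1)}\big).
\]
Stronger tail assumptions change the exponent only slightly.

\begin{prop}\label{moments}
Fix $\theta\in(0,1)$, $1\le p\le\infty$ and $\Lambda>0$, and let $\kappa=\max\{d+1,\,2+d/p\}$. Consider instances with $\ell\|X\|_{L^p(\mu_j)}\le\Lambda$ for all $j$. If $\xi=[8(1+8\Lambda)^d\ec]^{1/\kappa}\le1$, then
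\[
\varepsilon_t\le\Dc+\xi\,(1+\log(1/\xi)),
\]
where the last term is read as $0$ at $\xi=0$. As $s\to0$, there are shift-free instances of this kind with $\varepsilon_t=s$ and $\varepsilon_c\le s^{\kappa-o(1)}$.
\end{prop}

In summary, a fixed mix-ratio transfers risk with exponent $1/(d+2)$, and with exponent $1/(d+1)$ for bounded inputs. A Beta mix-ratio transfers it with exponent $1/(1+\alpha)$ in every dimension. This gives a worst-case reason for the random choice of $\theta$ made in~\cite{guo}.

\section{IS$^2$C: The Worst-Case Construction}\label{worst}

We now prove the right inequality of \eqref{main}. The aim is to place source points so that the mixture of any two distinct points is far from all of them.

\subsection{Pattern-Free Sets for Real Ratios}

\begin{definition}[Pattern-Free Set]
A finite set $\cA\subset[0,1]$ is \emph{$(\theta,\delta)$-free} if $|\theta x+(1-\theta)y-z|\ge\delta$ for all $x,y,z\in\cA$ that are not all equal.
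\end{definition}

Taking $x=y$ shows that such a set is $\delta$-separated, so $|\cA|\le1+1/\delta$. This trivial bound is nearly attained.

\begin{theorem}\label{behrend}
For every $\theta\in(0,1)$ and $\delta\in(0,1/2]$ there is a $(\theta,\delta)$-free set with
\[
|\cA|\ge\delta^{-1}\exp\big(-C_\theta(\log1/\delta)^{6/7}\big).
\]
If $\theta$ is algebraic, $6/7$ can be replaced by $1/2$.
\end{theorem}

Let $\beta\in(0,1)$, and let $n\ge1$ and $H\ge2$ be integers. Define
\begin{align*}
\Gamma&=\Big\{\textstyle\sum_{i<n}u_i\beta^i:\ u_i\in\{0,\dots,H-1\}\Big\},\\
\Sigma&=\{\beta x+(1-\beta)y-z:\ x,y,z\in\Gamma\}.
\end{align*}
Every element of $\Sigma$ is $R(\beta)$ for an integer polynomial $R$ of degree at most $n$, with coefficients of modulus at most $2(H-1)$.

\begin{lemma}\label{sphere}
Suppose $|\Sigma|\le Z$, and every nonzero element of $\Sigma$ has modulus at least $r\in(0,1]$. For each integer $m\ge1$ there is a $(\beta,2^{-\lambda})$-free set $\cA_0$ with
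\[
2^\lambda=4mnHZ^m/r,\qquad|\cA_0|\ge|\Gamma|^m(mnH^2)^{-2n}.
\]
\end{lemma}

\begin{proof}
For $x\in\Gamma^m$, the number $\|x\|^2$ is the value at $\beta$ of a polynomial with $2n-1$ integer coefficients in $[0,mnH^2)$. So some sphere about the origin contains a set $S\subset\Gamma^m$ of the required size.

Let $x,y,z\in S$ be not all equal. By strict convexity of the ball, $u=\beta x+(1-\beta)y-z$ is nonzero. It lies in $\Sigma^m$, so one of its coordinates has modulus at least $r$. For $\omega$ uniform on $[0,1]^m$, conditioning on the other coordinates gives
\[
\Pr\big(|\langle\omega,u\rangle|<r/(4Z^m)\big)\le1/(2Z^m).
\]
There are at most $Z^m$ vectors $u$, so some $\omega$ avoids all these events. The map $x\mapsto\langle\omega,x\rangle/(mnH)$ sends $S$ into $[0,1]$. It is injective, as the triples $(x,x,z)$ show, and its image is $(\beta,2^{-\lambda})$-free.
\end{proof}

We use the Mahler measure $M(Q)=|Q_n|\prod_i\max\{1,|\beta_i|\}$ of a polynomial $Q$ of degree $n$, with leading coefficient $Q_n$ and roots $\beta_i$. It is multiplicative, and it is at least $1$ for nonzero integer polynomials. It is at most the sum of the moduli of the coefficients, and each coefficient has modulus at most $2^nM(Q)$; see~\cite[Sec.~1.6]{bombieri}.

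\begin{lemma}\label{alg}
Let $\beta\in(0,1)$ have primitive minimal polynomial $Q$ over $\Z$, of degree $n$, and put $M=M(Q)$. Then $|\Gamma|=H^n$, and Lemma~\ref{sphere} applies with
\[
Z=(9\cdot2^nMH)^n,\qquad r=(2(n+1)HM)^{-n}.
\]
\end{lemma}

\begin{proof}
The powers $1,\dots,\beta^{n-1}$ are linearly independent over $\mathbb{Q}$, so $|\Gamma|=H^n$. Take $R(\beta)\in\Sigma$ as above, and let $R_n$ be the coefficient of degree $n$ in $R$. The integer polynomial $Q_nR-R_nQ$ has degree less than $n$ and coefficients of modulus at most $4\cdot2^nMH$. Its value at $\beta$ is $Q_nR(\beta)$, which gives $|\Sigma|\le Z$.

If $R(\beta)\ne0$, the resultant of $Q$ and $R$ is a nonzero integer. Therefore
\[
1\le|Q_n|^n\prod_i|R(\beta_i)|\le|R(\beta)|\,(2(n+1)H)^{n-1}M^n,
\]
and so $|R(\beta)|\ge r$.
\end{proof}

The next lemma produces one good scale for an arbitrary $\theta$. Either $\theta$ behaves like a transcendental number at that scale, or it can be replaced by a real algebraic number.

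\begin{lemma}\label{block}
For every $\theta\in(0,1)$ and every sufficiently large integer $k$, there is a $(\theta,2^{-\lambda})$-free set $\cA_0$ with
\[
k^3\le\lambda\le2k^6,\qquad\log_2|\cA_0|\ge(1-O(1/k))\lambda.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of nonzero integer polynomials of degree at most $k$ with coefficients of modulus at most $2^{k+1}$. The implied constants below are absolute.

\emph{Case 1: no complex root of a member of $\mathcal P$ is within $2^{-3k^4}$ of $\theta$.} Factoring shows that $|R(\theta)|\ge2^{-3k^5}$ for all $R\in\mathcal P$. Take $\beta=\theta$, $n=k$, $H=2^k$ and $m=k^4$. Then $|\Gamma|=2^{k^2}$, and Lemma~\ref{sphere} applies with $Z=(4H)^{k+1}$ and $r=2^{-3k^5}$. It gives
\[
\lambda=k^6+O(k^5),\qquad\log_2|\cA_0|\ge k^6-O(k^2).
\]

\emph{Case 2: some $P\in\mathcal P$ has a root $\beta$ with $|\beta-\theta|\le2^{-3k^4}$.} Let $Q$ be the primitive minimal polynomial of $\beta$, of degree $n\le k$. By Gauss's lemma $Q$ divides $P$ over $\Z$, so
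\[
M=M(Q)\le(k+1)2^{k+1}\le4^k.
\]
Suppose $\beta$ is not real. Then $\bar\beta$ is another root of $Q$. Using $|\beta_i-\beta_j|\le2\max\{1,|\beta_i|\}\max\{1,|\beta_j|\}$ for the other pairs of roots, we get
\[
1\le|\operatorname{disc}Q|\le|\beta-\bar\beta|^2\,2^{n(n-1)}M^{2n-2}.
\]
Thus $|\beta-\bar\beta|\ge2^{-3k^2}$, contradicting $|\beta-\bar\beta|\le2^{1-3k^4}$. So $\beta$ is real, and it lies in $(0,1)$ for large $k$.

Apply Lemmas~\ref{sphere} and~\ref{alg} with $H=2^{k^2}$ and $m=k$. They give a $(\beta,2^{-\lambda'})$-free set $\cA_0$ with
\begin{gather*}
nk^3\le\lambda'\le nk^3+O(nk^2),\\
\log_2|\cA_0|\ge nk^3-O(nk^2).
\end{gather*}
For large $k$ we have $\lambda'\le2k^4$, so $|\beta-\theta|\le2^{-\lambda'-1}$. Replacing $\beta$ by $\theta$ moves each mixture of points of $[0,1]$ by at most this amount. Hence $\cA_0$ is $(\theta,2^{-\lambda})$-free with $\lambda=\lambda'+1$.
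\end{proof}

\begin{proof}[Proof of Theorem~\ref{behrend}]
Let $\cA_0$ be $(\theta,\delta_0)$-free and $\cA_1$ be $(\theta,\delta_1)$-free, with $\delta_0,\delta_1\le1$. Consider the points
\[
x/2+\delta_0x'/4,\qquad x\in\cA_0,\ x'\in\cA_1.
\]
Take three pairs $(x,x')$ that are not all equal. If their first entries are not all equal, the gap in the definition of freeness is at least $\delta_0/2-\delta_0/4$. Otherwise it is at least $\delta_0\delta_1/4$. So these points form a $(\theta,\delta_0\delta_1/4)$-free set of size $|\cA_0||\cA_1|$.

Put $N=\log_2(1/\delta)$. We may assume $N$ is large, since otherwise a single point suffices. Take $\cA_0$ and $\lambda$ from Lemma~\ref{block} with $k=\lfloor N^{1/7}\rfloor$. Starting from a single point, apply the product above $J=\lfloor N/(\lambda+2)\rfloor$ times. The result is $(\theta,\delta)$-free, and
\[
\log_2|\cA|=J\log_2|\cA_0|\ge N-O(N/k+\lambda)=N-O(N^{6/7}).
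\]

If $\theta$ is algebraic of degree $n$, use Lemmas~\ref{sphere} and~\ref{alg} with $\beta=\theta$ and $H=2^m$. They give $\lambda=nm^2+O_\theta(m)$ and $\log_2|\cA_0|\ge nm^2-O_\theta(m)$. The largest $m$ with $\lambda\le N$ yields $\log_2|\cA_0|\ge N-O_\theta(\sqrt N)$.
\end{proof}

\subsection{From Pattern-Free Sets to PDA Instances}\label{realize}

Any probability measure $\mu$ with a finite first moment and any $1$-Lipschitz $f:\R^d\to[0,1]$ define a shift-free instance, for each $K\ge2$. Let every source class have conditional law $\mu$. Let the target consist of class $1$ alone, also with law $\mu$, and let $P_c(Y)=P_t(Y)$. Take $g$ to be the identity and $h=(1-f,f,0,\dots,0)$. Then $\ell=1$, $\varepsilon_t=s(f,\mu)$ and $\varepsilon_c=c(f,\mu)$.

Fix $\theta\in(0,1)$, and put $b=2/\tau$ and $B=b+\sqrt d$. Let $m,v\in(0,1]$ and $\delta\in(0,1/2]$, and take $\cA$ from Theorem~\ref{behrend}. With $e_1$ the first coordinate vector, define
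\[
V=\frac v\delta\,(be_1+\cA^d),\qquad f(x)=(v-\dist(x,V))_+.
\]
Let $\mu$ have mass $1-m$ at the origin and mass $m$ spread uniformly over $V$.

The function $f$ vanishes at the origin and at the mixture of any two distinct atoms of $\mu$. For two atoms in $V$, apply freeness in a coordinate where they differ. For the origin and an atom in $V$, the first coordinate of the mixture is at most
\[
(1-\tau)(b+1)v/\delta\le(b-1)v/\delta,
\]
while every point of $V$ has first coordinate at least $bv/\delta$. Consequently
\begin{equation}\label{example}
\varepsilon_t=mv,\quad\varepsilon_c=\frac{vm^2}{|\cA|^d},\quad\max_{x\in V}\|x\|\le\frac{Bv}\delta.
\end{equation}

Now choose $v=1$, $m=s$ and $\delta=B/\rho$. Then $\varepsilon_t=s$, $C_s\le s\rho=\Lambda$, and
\[
\varepsilon_c\le s^2(B/\rho)^d\exp\big(dC_\theta(\log\rho)^{6/7}\big).
\]
Since $s^2\rho^{-d}=s^{d+2}\Lambda^{-d}$, this proves the right inequality of \eqref{main}. The algebraic case is identical. \hfill$\square$

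\section{Conclusion}\label{concl}

Under the assumptions of the IS$^2$C bound, the additive mixing term can be replaced by a term that vanishes with the sampling risk. The optimal exponent is $1/(d+2)$ for every fixed mix-ratio in $(0,1)$. It is $1/(1+\alpha)$ for a Beta mix-ratio when $d\ge2\alpha$. Like \eqref{old}, our results are population statements, and they take the two shift terms as given.

Two questions remain. We have not determined the exponent for Beta mixing when $\alpha>d/2$, and the powers $1/600$ and $6/7$ in the lower-order factor of \eqref{main} do not match.

\appendices

\section{Proofs of Theorem~\ref{free} and Proposition~\ref{beta}}

Put $\bar s=\sum_jq_js_j$ and $\bar c=\sum_jq_jc_j$. Clearly $|\varepsilon_t-\bar s|\le\Dc$. The two label distributions have the same total mass, so
\[
\varepsilon_c-\bar c=\sum_j\big(p_c(Y=j)-q_j\big)\big(c_j-\tfrac12\max_ic_i\big).
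\]
Hence $|\varepsilon_c-\bar c|\le\Dl$. In particular,
\begin{equation}\label{reduce}
\et\le\bar s,\qquad\bar c\le\ec.
\end{equation}
Given $\theta$, we may exchange $X_1$ and $X_2$ so that the mixture is at distance $\tau\|X_1-X_2\|$ from $X_1$. For every $\ell$-Lipschitz $f:\R^d\to[0,1]$, this gives
\begin{align}
c(f,\mu)&\ge\E\big(f(X_1)-\tau\ell\|X_1-X_2\|\big)_+,\label{basic}\\
|c(f,\mu)-s(f,\mu)|&\le\ell\,\E\tau\;\E\|X_1-X_2\|.\label{basic2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{free}]
Averaging \eqref{basic2} with weights $q_j$ proves \eqref{two}. Averaging \eqref{basic} and applying Jensen's inequality given $\theta$ yields $\bar c\ge\Psi_{\ell D_s}(\bar s)$. Since $\Psi$ is nondecreasing in $s$, \eqref{psi} follows from \eqref{reduce}.

For optimality, let $V$ consist of the $d\ge2$ coordinate vectors of $\R^d$, scaled to have mutual distance $L_d=L/(1-1/d)$. Let $\mu$ be uniform on $V$, and let $f=(s-\dist(\cdot,V))_+$. The point of $V$ nearest to a mixture of two distinct vertices is one of those two, at distance $\tau L_d$. The instance of Section~\ref{realize} therefore has $\ell D_s=L$, $\varepsilon_t=s$ and
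\[
\varepsilon_c=s/d+(1-1/d)\Psi_{L_d}(s)\to\Psi_L(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{beta}]
We first show that
\begin{equation}\label{tail}
\min\{1,u^\alpha\}\le\Pr(\tau\le u)\le(4u)^\alpha\qquad(u\ge0).
\end{equation}
Only $u\le1/2$ needs proof. The density of $\tau$ on $(0,1/2)$ is $2y^{\alpha-1}(1-y)^{\alpha-1}/\mathrm B(\alpha,\alpha)$. A change of variables gives
\[
\Pr(\tau\le u)=(2u)^\alpha\,\E\Big(\frac{1-2u\tau}{1-\tau}\Big)^{\alpha-1}.
\]
The ratio lies in $[1,2]$. This proves the upper bound, and the lower bound for $\alpha\ge1$. For $\alpha<1$, log-convexity of the Gamma function gives $\mathrm B(\alpha,\alpha)\le2/\alpha$. The density is then at least $\alpha y^{\alpha-1}$, and \eqref{tail} follows.

Put $L=\ell D_s$. If $L=0$ or $\et\le0$, then \eqref{betabound} is immediate from \eqref{psi}. Otherwise
\[
\ec\ge\int_0^{\et}\Pr(\tau L\le u)\,du\ge\int_0^{\et}\min\{1,(u/L)^\alpha\}\,du.
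\]
If $\et\le L$, this says $\et^{1+\alpha}\le(1+\alpha)L^\alpha\ec$. If $\et>L$, it gives both $\et\le\ec+L$ and $L^{1+\alpha}\le(1+\alpha)L^\alpha\ec$. In either case \eqref{betabound} holds.

For optimality, let $V=\{x_1,\dots,x_N\}$ consist of $N=\lceil s^{-d/2}\rceil$ independent uniform points of $[0,1]^d$. Let $\mu$ be uniform on $V$, and let $f=(s-\dist(\cdot,V))_+$. Then $s(f,\mu)=s$.

Fix $i\ne k$. By \eqref{tail}, the mixture of $x_i$ and $x_k$ is within $s$ of one of these two points with probability at most $(4s)^\alpha\E\|x_1-x_2\|^{-\alpha}$. This expectation is finite because $\alpha<d$. The mixture is within $s$ of any other given $x_l$ with probability at most $(2s)^d$. Averaging over $V$,
\[
\E\,c(f,\mu)\le s\big[1/N+Cs^\alpha+N(2s)^d\big]\le C_{\alpha,d}\,s^{1+\alpha},
\]
since $\alpha\le d/2$. Some realization of $V$ satisfies this bound.
\end{proof}

\section{Proofs of Theorem~\ref{fixed} and Proposition~\ref{moments}}

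We use two standard facts. A ball of radius $R$ in $\R^d$ can be partitioned into at most $(1+4R/r)^d$ Borel cells of diameter at most $r$. If a set of mass $m$ is partitioned into $N$ cells, two independent samples fall in the same cell with probability at least $m^2/N$.

\begin{lemma}\label{collision}
Fix $\theta$, and let $f:\R^d\to[0,1]$ be $\ell$-Lipschitz. Put $s=s(f,\mu)$ and $c=c(f,\mu)$. If $\tau\ell\int\|x\|\,d\mu\le L$, then
\[
s^{d+2}\le32\,c\,(s+32L)^d.
\]
\end{lemma}

\begin{proof}
The cases $\tau=0$ and $s=0$ are trivial. Otherwise rescale the inputs so that $\tau\ell=1$. For $i\ge0$, let
\begin{gather*}
v_i=2^{-i},\quad E_i=\{v_i/2<f\le v_i\},\quad m_i=\mu(E_i),\\
b_i=m_iv_i,\qquad L_i=\textstyle\int_{E_i}\|x\|\,d\mu.
\end{gather*}
Discard the indices with $m_i=0$. By Markov's inequality, the part of $E_i$ in the ball of radius $2L_i/m_i$ about the origin has mass at least $m_i/2$. Partition it into at most $(1+32L_i/b_i)^d$ cells of diameter at most $v_i/4$.

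When $X_1$ and $X_2$ fall in the same cell, the integrand in \eqref{basic} is at least $v_i/4$. These events are disjoint for different $i$. Hence $c\ge\sum_i\gamma_i$, where
\[
\gamma_i=\frac{v_i}4\cdot\frac{(m_i/2)^2}{(1+32L_i/b_i)^d}=\frac{b_i^{d+2}}{16v_i(b_i+32L_i)^d}.
\]
Put $S=\sum_ib_i$, so that $s\le S\le1$. H\"older's inequality with exponents $d+2$, $d+2$ and $(d+2)/d$ gives
\begin{align*}
S^{d+2}&\le\Big(16\sum_i\gamma_i\Big)\Big(\sum_iv_i\Big)\Big(\sum_i(b_i+32L_i)\Big)^d\\
&\le32\,c\,(S+32L)^d.
\end{align*}
The function $S\mapsto S^{d+2}/(S+32L)^d$ is increasing, so we may replace $S$ by $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Lemma~\ref{collision} gives
\[
s_j\le[32(1+32\tau\ell C_s)^dc_j]^{1/(d+2)}
\]
for each class. Average with weights $q_j$, use concavity, and apply \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{moments}]
Rescale so that $\ell=1$. Fix $j$ and $v\in(0,1]$, and suppose $m=\mu_j(f_j>v)>0$. The part of $\{f_j>v\}$ in the ball of radius $\Lambda(2/m)^{1/p}$ has mass at least $m/2$. Partition it into at most $(1+8\Lambda)^dm^{-d/p}v^{-d}$ cells of diameter at most $v$. Since $\tau\le1/2$, \eqref{basic} gives
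\[
c_j\ge\frac{v^{d+1}m^{2+d/p}}{8(1+8\Lambda)^d}\ge\frac{(vm)^\kappa}{8(1+8\Lambda)^d}.
\]
By concavity and \eqref{reduce},
\[
\textstyle\sum_jq_j\mu_j(f_j>v)\le\min\{1,\xi/v\}.
\]
Integrating over $v\in(0,1]$ gives $\bar s\le\xi(1+\log(1/\xi))$, and the bound follows.

For optimality, use \eqref{example}. The choice $m=1$, $v=s$, $\delta=Bs/\Lambda$ gives $\varepsilon_c\le s^{d+1-o(1)}$. For $p<\infty$, the choice $m=s$, $v=1$, $\delta=Bs^{1/p}/\Lambda$ gives $\varepsilon_c\le s^{2+d/p-o(1)}$. Both satisfy the moment condition and have $\varepsilon_t=s$. For $p=\infty$ the first choice suffices, since $\kappa=d+1$.
\end{proof}

\section{Proof of the Left Inequality in Theorem~\ref{sharp}}

In this appendix, $C$ denotes constants that depend only on $d$. A \emph{corner} is a triple $(i,j),(i+r,j),(i,j+r)$ with $r\ne0$. We use the following result.

\smallskip
\noindent\textbf{Corners theorem} \cite[Theorem~1.1]{jaber}.
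\emph{There is an absolute constant $\gamma>0$ such that, for every finite abelian group $G$, a subset of $G\times G$ with no corner has at most $|G|^2\exp(-\gamma(\log|G|)^{1/600})$ elements.}

\begin{lemma}\label{count}
Let $\theta\in(0,1)$, and let $U\subset[0,1]^d$ have Lebesgue measure $\sigma>0$. The set
\[
\{(x,y)\in U^2:\ \theta x+(1-\theta)y\in U\}
\]
has measure at least $\exp(-C\log^{600}(2/\sigma))$.
\end{lemma}

\begin{proof}
Put $\eta=\sigma/2^{d+1}$. A corner modulo $2n$ with all points in $\{1,\dots,n\}^2$ is a corner over the integers. By the corners theorem, there is therefore an $n\le\exp(C\log^{600}(2/\sigma))$ such that every subset of $\{1,\dots,n\}^2$ of density at least $\eta$ contains a corner.

Let $x$ and $t$ be independent and uniform on $[-1,1]^d$ and $[0,1/(2n)]^d$, respectively. Set
\[
\phi(i,j)=x+(i+\theta j)t,\qquad1\le i,j\le n.
\]
Each $\phi(i,j)$ lies in $U$ with probability $2\eta$. Thus $\phi^{-1}(U)$ has density at least $\eta$ with probability at least $\eta$. There are at most $2n^3$ corners, so some fixed corner is mapped into $U$ with probability at least $\eta/(2n^3)$. For that corner,
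\[
\phi(i,j+r)=\theta\phi(i+r,j)+(1-\theta)\phi(i,j).
\]
The pair $(\phi(i+r,j),\phi(i,j))$ is a linear image of $(x,t)$, with determinant of modulus $|r|^d\ge1$. Its density is thus at most $n^d$. The required measure is at least $\eta/(2n^{d+3})$.
\end{proof}

\begin{lemma}\label{gain}
There are $a,\rho_1>0$, depending only on $d$, with the following property. Let $f:\R^d\to[0,1]$ be $1$-Lipschitz, and let $s=s(f,\mu)>0$. If $\int\|x\|\,d\mu\le\rho s$ and $\rho\ge\rho_1$, then
\[
c(f,\mu)\ge s^2\rho^{-d}W(\rho),\qquad W(\rho)=e^{a(\log\rho)^{1/600}}.
\]
\end{lemma}

\begin{proof}
Write $c=c(f,\mu)$ and $W=W(\rho)$. We choose $a$ at the end, and then take $\rho_1\ge1$ so large that $W\ge2$. Suppose that $c<Ws^2\rho^{-d}$, and put $v=(128\cdot33^dW)^{-1}$.

\emph{Step 1: the loss exceeds $v$ on a large set.} Let $s_v=\int\min\{f,v\}\,d\mu$, and suppose $s_v\ge s/2$. Apply Lemma~\ref{collision} to the $(1/v)$-Lipschitz function $\min\{f,v\}/v$, using $\tau\le1/2$. This gives
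\[
s_v^2\le32cv\,(1+16\rho s/s_v)^d\le32cv\,(33\rho)^d<s^2/4,
\]
a contradiction. Hence $\mu(f>v)\ge s-s_v>s/2$. By Markov's inequality, the set
\[
E=\{f>v\}\cap\{\|x\|<4\rho\}
\]
has mass at least $s/4$.

\emph{Step 2: this set is well spread.} Partition $[-4\rho,4\rho)^d$ into $N\le C(\rho W)^d$ congruent cubes $I$ of diameter at most $v/4$. Let $m_I=\mu(E\cap I)$. The mixture of two points of $E\cap I$ has loss at least $v/2$, so
\[
\sum_Im_I^2\le2c/v\le CW^{d+2}s^2/N.
\]
Call $I$ \emph{heavy} if $m_I\ge s/(8N)$. The heavy cubes carry mass at least $s/8$. By Cauchy--Schwarz, there are at least $N/(CW^{d+2})$ of them.

\emph{Step 3: many mixtures have large loss.} Apply Lemma~\ref{count}, after an affine rescaling, to the union of the heavy cubes. Put $\zeta=\exp(-C\log^{600}W)$. For at least $\zeta N^2$ ordered pairs $(I,I')$ of heavy cubes, the set $\theta I+(1-\theta)I'$ meets a heavy cube. Such a set has diameter at most $v/4$, so it lies within $v/2$ of a point of $E$. Thus $f\ge v/2$ on it, and
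\[
c\ge\frac v2\,\zeta N^2\Big(\frac s{8N}\Big)^2=\frac{v\zeta s^2}{128}.
\]
Together with $c<Ws^2\rho^{-d}$, this yields
\[
\rho^d<CW^2/\zeta\le\exp(C'\log^{600}W)=\rho^{C'a^{600}},
\]
where $C'$ depends only on $d$. Choosing $a$ with $C'a^{600}\le1$ gives a contradiction.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{sharp}]
Take an instance with $\et\ge s$ and $\ell C_s\le\Lambda$, and rescale so that $\ell=1$. By \eqref{reduce}, $\bar s\ge s$. Multiply all the functions $f_j$ by $s/\bar s$. They remain $1$-Lipschitz with values in $[0,1]$, and now $\bar s=s$ and $\bar c\le\ec$.

The classes with $s_j\ge s/2$ contribute at least $s/2$ to $\sum_jq_js_j$. For such a class, put $\rho_j=\Lambda/s_j\le2\rho$. Assume $\rho\ge\rho_1^2$. If $\rho_j\ge\sqrt\rho$, Lemma~\ref{gain} gives
\[
c_j/s_j\ge(s/2)(2\rho)^{-d}\,W(\sqrt\rho).
\]
Otherwise $s_j>s\sqrt\rho$, and Lemma~\ref{collision} gives
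\[
c_j/s_j\ge\frac{s_j}{32(1+16\rho_j)^d}\ge\frac{s\sqrt\rho}{32(17\rho)^d}.
\]
Multiplying by $q_js_j$ and summing over these classes,
\[
\ec\ge C^{-1}s^2\rho^{-d}\min\{W(\sqrt\rho),\sqrt\rho\}.
\]
For $\rho_0$ large, this is the left inequality of \eqref{main} with $a_1=a/2$.
\end{proof}

\end{document}
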